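\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Indc}{\mathbf{1}}

\title{\bf An elementary proof for unbiased Multilevel Monte Carlo:
Chebyshev meets doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang and Wang states that a randomized Multilevel Monte
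Carlo (MLMC) estimator of $g(\bE[H])$ is unbiased, with finite variance and
finite expected cost. It asks for a locally $\alpha$-H\"older gradient, more
than $2+\alpha$ moments of $H$, and a tradeoff condition on the level
differences. We give a short proof that needs no Marcinkiewicz--Zygmund,
Rosenthal or exponential inequality. All the required concentration comes
from one linear recursion, obtained by applying Chebyshev's inequality to the
two half-samples that define the estimator. The proof covers the whole stated
range of moments, whereas the original argument uses a moment of order
$2+2\alpha$. It also removes the consistency assumption and weakens the
tradeoff condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many simulation problems ask for a nonlinear function $g(\mu)$ of a mean
$\mu=\bE[H]$, given independent copies of the random vector $H$. Evaluating
$g$ at a sample average usually introduces a bias. Two examples show what a
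theory of bias removal has to allow for.

\begin{example}[Ratios]
The function $g(x_1,x_2)=x_1/x_2$ is smooth near $\mu$ if $\mu_2\neq0$, but
is singular on the line $x_2=0$. Smoothness can therefore be assumed only
locally.
\end{example}

\begin{example}[Coupled Markov chains]
When $\mu=\bE_\pi[f]$ and $\pi$ is accessible only through Markov chain Monte
Carlo (MCMC), one may take $H$ to be the coupling estimator of
\citet{jacob2020}. This is a sum of a random number of terms and is typically
unbounded, so one wants to assume few moments.
\end{example}

The estimator studied here is that of \citet{blanchet2015}, which builds on
MLMC \citep{giles2008} and on the randomization of \citet{mcleish2011} and
\citet{rhee2015}. \citet{wang2023} combined it with unbiased MCMC. The
difficult part of its analysis is to show that the level differences
$\Delta_n$ satisfy $\bE[\Delta_n^2]=\calO(2^{-(1+\gamma)n})$ with $\gamma>0$.
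For a gradient with H\"older exponent $\alpha$, the closest earlier proofs
fall into two cases.
\begin{itemize}
\item (Case 1: Global conditions on $g$): For a globally H\"older derivative,
\citet[Proposition 4.2]{giorgi2018} use the Marcinkiewicz--Zygmund inequality
and $2+2\alpha$ moments. For a locally smooth $g$ of linear growth,
\citet[Theorem 1]{blanchet2019} assume $3+3\alpha$ moments, and combine a
moment inequality, a Chernoff bound and a count of the large summands.
\item (Case 2: Local conditions on $g$): \citet[Theorem 1]{wang2023} replace
the growth condition by a moment bound on $\Delta_n$. Their proof rests on the
Marcinkiewicz--Zygmund inequality, two corollaries of it, and a comparison of
norms. Its constant contains a moment of $H$ of order $2+2\alpha$, although
the theorem assumes only a moment of order $l>2+\alpha$. As written, it
therefore leaves out the range $2+\alpha<l<2+2\alpha$.\footnote{See Appendix
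A.2 of that paper. Our numbering and comments refer to its arXiv version of
December 2022.}
\end{itemize}

In this article, we prove the theorem of \citet{wang2023} in its full range
from the mean value theorem and the triangle, Markov and H\"older
inequalities. A single recursion of a few lines replaces the
Marcinkiewicz--Zygmund inequality and the three auxiliary statements. It works
directly with vectors, and involves no symmetrization or truncation of the
summands. We also show that the assumed convergence of the plug-in
expectations is not needed.

Several ingredients are borrowed. The cancellation of the linear term, the
split according to whether the half-sample averages are near $\mu$, and the
summation over levels are as in \citet{blanchet2015} and
\citet{blanchet2019}. The use of H\"older's inequality with the tradeoff
condition is as in \citet{wang2023}. Bounding moments by doubling the sample
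size goes back to \citet{doob1953} and \citet{ibragimov1962}; see also
\citet{merlevede2013}. Absorbing a term by means of an independent event of
small probability is in the spirit of \citet{hoffmann1974}. Our auxiliary
bound, Lemma \ref{lem:moment}, is of the type that one classically derives
from the inequalities of \citet{rosenthal1970} or \citet{fuk1971}. We claim no
novelty for its statement. The contribution is its direct proof and the
resulting proof of the theorem.

Section \ref{sec:idea} verifies the elementary inequality behind the
recursion. Section \ref{sec:estimator} states the theorem and deduces it from
a bound on $\Delta_n$. Section \ref{sec:examples} gives two examples, and
Section \ref{sec:future} lists some remaining questions. The two lemmas are
proved in Appendix \ref{sec:proofs}.

\subsection{Notations}

Let $H_1,H_2,\ldots$ be i.i.d.\ random vectors in $\bR^m$ with mean $\mu$,
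which is $m(\pi)$ in the notation of \citet{wang2023}. Let $g$ be a measurable
real function on $\calD\subset\bR^m$, with gradient $Dg$ where it exists. We
write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=\bE[X^2]^{1/2}$, and
$a\wedge b=\min\{a,b\}$. For $n\ge0$, let $M_n$ be the average of
$H_1,\ldots,H_{2^n}$. For $n\geq1$, let $M_n^\sfO$ and $M_n^\sfE$ be the
averages of the odd-indexed and of the even-indexed terms among these. The
distances from $M_n,M_n^\sfO,M_n^\sfE$ to $\mu$ are $R_n,R_n^\sfO,R_n^\sfE$.
With $\sigma^2:=\bE[\|H_1-\mu\|^2]$, independence gives
$\bE[R_n^2]=\sigma^22^{-n}$. Constants in $\calO(\cdot)$ never depend on $n$.

\section{A Simple Inequality: Chebyshev meets doubling}\label{sec:idea}

For every $n\ge1$,
\begin{equation}\label{eq:halves}
M_n=\tfrac12\big(M_n^\sfO+M_n^\sfE\big),\qquad
M_n^\sfO,\ M_n^\sfE\ \text{are independent, each distributed as }M_{n-1}.
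\end{equation}
The proofs reviewed above use \eqref{eq:halves} to cancel the linear part of
$g$. We also use it to control $R_n$.

Fix $0<k\le q$ and put $\phi(x):=x^k\wedge x^q$ for $x\geq0$. This function
equals $x^q$ on $[0,1]$ and $x^k$ on $[1,\infty)$. It is increasing, and
\begin{equation}\label{eq:phi}
(x\wedge1)^q\le\phi(x)\le x^q,\qquad
\phi(tx)\le t^k\phi(x)\quad\text{for }0\le t\le1.
\end{equation}
Let $h>0$, $\delta\in(0,1)$ and $\theta:=\big(\frac{1+\delta}{2}\big)^k$. Then
for all $a\ge b\ge0$,
\begin{equation}\label{eq:simple}
\phi\Big(\frac{a+b}{2}\Big)\le h^q+\theta\,\phi(a)+\phi(a)\,\Indc(b>\delta h).
\end{equation}
Indeed, the left side is at most $\phi(a)$. So the first term on the right
suffices if $a\le h$, and the third suffices if $b>\delta h$. In the remaining
case $b\le\delta h<\delta a$, and the second term suffices by \eqref{eq:phi}.

We will apply \eqref{eq:simple} to the errors of the two half-samples, with
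$h$ a large multiple of $2^{-n/2}$. Informally, Chebyshev's inequality makes
the third term negligible. The second, counted once for each half, multiplies
$\bE[\phi(R_n)]$ by about $2^{1-k}$ per level. The first shrinks by $2^{-q/2}$
per level, and so it sets the rate when $k>1+q/2$. A squared Taylor remainder
calls for $q=2+2\alpha$, and the requirement becomes $k>2+\alpha$. This is
exactly the moment condition of the theorem.

\section{Unbiased estimators for functions of expectation}
\label{sec:estimator}

\subsection{The estimator}

Let $\calS$ be a subroutine whose successive calls return $H_1,H_2,\ldots$.
As in \citet{wang2023}, cost is measured by the calls to $\calS$, and one call
has finite expected cost $C_H$. Nothing else about $\calS$ matters, so the
results apply in particular to unbiased MCMC. Define
\[
\Delta_0:=g(H_1),\qquad
\Delta_n:=g(M_n)-\tfrac12\big(g(M_n^\sfO)+g(M_n^\sfE)\big)\quad(n\ge1).
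\]

\begin{algo}[Randomized MLMC with parameter $p$]\label{alg}\leavevmode
\begin{enumerate}
\item Independently of $\calS$, draw $N$ with
$\bP(N=n)=p_n:=p(1-p)^{n-1}$ for $n\ge1$.
\item Obtain $H_1,\ldots,H_{2^N}$ from $\calS$.
\item Return $W:=g(H_1)+\Delta_N/p_N$.
\end{enumerate}
\end{algo}

\subsection{Theoretical results}\label{subsec:theory}

We work under four assumptions.

\begin{assumption}[Domain]\label{ass:domain}
All sample averages of the $H_i$ take values in $\calD$, and $\mu$ is an
interior point of $\calD$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $\epsilon,\alpha,c>0$, the function $g$ is differentiable on the open
ball of radius $\epsilon$ about $\mu$, and
$\|Dg(x)-Dg(y)\|\le c\|x-y\|^\alpha$ on this ball.
\end{assumption}

\begin{assumption}[Moment]\label{ass:moment}
$\bE[\|H_1\|^l]<\infty$ for some $l>2+\alpha$.
\end{assumption}

\begin{assumption}[Smoothness--Moment Tradeoff]\label{ass:tradeoff}
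The bound $\bE[|\Delta_n|^{2s}]\le\calC_s2^{-\alpha_sn}$ holds for all
$n\ge0$, with constants $s>1$, $\alpha_s\in\bR$ and $\calC_s>0$ that satisfy
$2\alpha_s+(s-1)l>2s$.
\end{assumption}

These are Assumptions 3.1 and 3.3--3.5 of \citet{wang2023}. Their remaining
assumption, consistency, asks that
$\bE[g((H_1+\cdots+H_n)/n)]\to g(\mu)$. The following is their main theorem
with that assumption deleted.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:domain}--\ref{ass:tradeoff} hold, and set
\[
\gamma:=\min\Big\{\alpha,\ \frac{\alpha_s}{s}+\frac{(s-1)l}{2s}-1\Big\}>0.
\]
For every $p\in\big(\frac12,\,1-2^{-(1+\gamma)}\big)$, Algorithm \ref{alg} has
the following properties.
\begin{enumerate}
\item $\bE[W]=g(\mu)$.
\item With a constant $C$ that does not depend on $p$,
\[
\var(W)\le\bE[W^2]\le
Cp^{-1}\frac{2^{-(1+\gamma)}}{1-\big((1-p)2^{1+\gamma}\big)^{-1}}<\infty.
\]
\item Its expected cost is finite.
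\end{enumerate}
\end{theorem}

The key estimate is the next lemma, which we prove in Appendix
\ref{subsec:delta}.

\begin{lemma}\label{lem:delta}
Under Assumptions \ref{ass:domain}--\ref{ass:tradeoff}, there is $C_0<\infty$
such that $\bE[\Delta_n^2]\le C_02^{-(1+\gamma)n}$ for all $n\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Statement 1}: By the definition of $\Delta_n$ and \eqref{eq:halves},
\[
\|g(M_n)\|_{L^2}\le\|\Delta_n\|_{L^2}+\|g(M_{n-1})\|_{L^2}
\le\cdots\le\sum_{j=0}^\infty\|\Delta_j\|_{L^2},
\]
and the series converges by Lemma \ref{lem:delta}. The variables $g(M_n)$ are
thus bounded in $L^2$, hence uniformly integrable. They tend to $g(\mu)$ in
probability, since $\bE[R_n^2]\to0$ and $g$ is continuous at $\mu$. Therefore
$\bE[g(M_n)]\to g(\mu)$. Next, \eqref{eq:halves} gives
$\bE[\Delta_n]=\bE[g(M_n)]-\bE[g(M_{n-1})]$ for $n\ge1$. As $N$ is independent
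of the $H_i$ and $\sum_n\bE[|\Delta_n|]<\infty$, the variable $W$ is
integrable and
\[
\bE[W]=\sum_{n=0}^\infty\bE[\Delta_n]=\lim_{n\to\infty}\bE[g(M_n)]=g(\mu).
\]

\textit{Statement 2}: Since $(1-p)2^{1+\gamma}>1$,
\[
K_p:=\sum_{n=1}^\infty\frac{2^{-(1+\gamma)n}}{p_n}
=p^{-1}\frac{2^{-(1+\gamma)}}{1-\big((1-p)2^{1+\gamma}\big)^{-1}}<\infty.
\]
Lemma \ref{lem:delta} and the bound $K_p\ge2^{-(1+\gamma)}$ give
\[
\bE[W^2]\le2\bE[\Delta_0^2]+2\sum_{n=1}^\infty\frac{\bE[\Delta_n^2]}{p_n}
\le2C_0(1+K_p)\le2C_0\big(2^{1+\gamma}+1\big)K_p.
\]

\textit{Statement 3}: As $N$ is independent of $\calS$ and $p>1/2$, the
expected cost is $C_H\bE[2^N]=2pC_H/(2p-1)$.
\end{proof}

The same argument gives slightly more, as we check in Appendix
\ref{subsec:cor}. Note that $l-1>l/2$, so the condition below is weaker than
the one it replaces, and $\gamma^\star\ge\gamma$.

\begin{corollary}\label{cor:wider}
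In Assumptions \ref{ass:domain}--\ref{ass:tradeoff}, replace the condition
$2\alpha_s+(s-1)l>2s$ by $\alpha_s+(s-1)(l-1)>s$, and set
\[
\gamma^\star:=\min\Big\{\alpha,\ \frac{\alpha_s+(s-1)(l-1)}{s}-1\Big\}.
\]
Then $W$ is unbiased, with finite variance and finite expected cost, for every
$p\in\big(\frac12,\,1-2^{-(1+\gamma^\star)}\big)$.
\end{corollary}

\section{Examples}\label{sec:examples}

These examples use the estimates of the Appendix, and play no part in the
proof of Theorem \ref{thm:main}.

\subsection{An input without a fourth moment}

The range $l<2+2\alpha$ of the theorem is not vacuous, and it cannot be
recovered just by decreasing $\alpha$. Let $g=\cos$, and let $H_1$ have
density proportional to $x^{-9/2}(\log x)^{-2}$ on $[e,\infty)$. Its moment of
order $l=7/2$ is finite, and all higher moments are infinite. We may take
$\alpha=\epsilon=c=1$. With $T_n$ as in Appendix \ref{subsec:delta}, the bound
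\eqref{eq:local} and $|\Delta_n|\le2$ show that $|\Delta_n|\le2T_n^2$ always.
Hence \eqref{eq:T} with $q=9/2$ verifies Assumption \ref{ass:tradeoff} for
$s=9/8$ and $\alpha_s=9/4$. Thus $\gamma=1$, and every $p\in(1/2,3/4)$ is
allowed. An argument that needs $2+2\alpha$ moments must take $\alpha\le3/4$,
and reaches only $p<1-2^{-7/4}\approx0.703$.

\subsection{Functions of linear growth}

Suppose $\calD=\bR^m$, $|g(x)|\le c_1(1+\|x\|)$, and Assumptions
\ref{ass:smooth} and \ref{ass:moment} hold. Take $q=2+2\alpha$ and
$k=l\wedge q>2$. The Taylor remainder $r$ of Appendix \ref{subsec:delta} is at
most $c\|x-\mu\|^{1+\alpha}$ in absolute value near $\mu$, and at most a
constant times $\|x-\mu\|$ elsewhere. So $r(x)^2\le c_2\,\phi(\|x-\mu\|)$ on
$\bR^m$ for some $c_2$, and Lemma \ref{lem:moment} gives
\[
\|\Delta_n\|_{L^2}\le\|r(M_n)\|_{L^2}+\|r(M_{n-1})\|_{L^2}
=\calO(2^{-(1+\alpha)n/2})\qquad(n\ge1).
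\]
Also $\Delta_0\in L^2$, so the proof of Theorem \ref{thm:main} applies with
$\gamma=\alpha$. This recovers Theorem 1 of \citet{blanchet2019}, with any
moment of order above $2+\alpha$ in place of the moment of order $3+3\alpha$.

\section{Future works}\label{sec:future}

We have not determined whether the exponent $\gamma^\star$ is optimal. We have
also made no attempt to obtain good constants, and ours deteriorate as $l$
decreases to $2+\alpha$. This matters for nested expectations, where the
theorem is applied conditionally on an outer variable and the constant must
then be integrated. It would be useful to find simple conditions under which
that integral is finite.

\begin{thebibliography}{99}

\bibitem[Blanchet and Glynn(2015)]{blanchet2015}
Blanchet, J. H. and P. W. Glynn (2015). Unbiased Monte Carlo for optimization
and functions of expectations via multi-level randomization. In
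\emph{Proceedings of the 2015 Winter Simulation Conference}, 3656--3667.

\bibitem[Blanchet et~al.(2019)]{blanchet2019}
Blanchet, J. H., P. W. Glynn, and Y. Pei (2019). Unbiased multilevel Monte
Carlo: Stochastic optimization, steady-state simulation, quantiles, and other
applications. arXiv:1904.09929.

\bibitem[Doob(1953)]{doob1953}
Doob, J. L. (1953). \emph{Stochastic Processes}. Wiley.

\bibitem[Fuk and Nagaev(1971)]{fuk1971}
Fuk, D. Kh. and S. V. Nagaev (1971). Probability inequalities for sums of
independent random variables. \emph{Theory of Probability and Its
Applications} 16, 643--660.

\bibitem[Giles(2008)]{giles2008}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation.
\emph{Operations Research} 56, 607--617.

\bibitem[Giorgi et~al.(2018)]{giorgi2018}
Giorgi, D., V. Lemaire, and G. Pag\`es (2018). Weak error for nested
multilevel Monte Carlo. arXiv:1806.07627.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{hoffmann1974}
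Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued
random variables. \emph{Studia Mathematica} 52, 159--186.

\bibitem[Ibragimov(1962)]{ibragimov1962}
Ibragimov, I. A. (1962). Some limit theorems for stationary processes.
\emph{Theory of Probability and Its Applications} 7, 349--382.

\bibitem[Jacob et~al.(2020)]{jacob2020}
Jacob, P. E., J. O'Leary, and Y. F. Atchad\'e (2020). Unbiased Markov chain
Monte Carlo methods with couplings. \emph{Journal of the Royal Statistical
Society, Series B} 82, 543--600.

\bibitem[McLeish(2011)]{mcleish2011}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods and Applications} 17, 301--315.

\bibitem[Merlev\`ede and Peligrad(2013)]{merlevede2013}
Merlev\`ede, F. and M. Peligrad (2013). Rosenthal-type inequalities for the
maximum of partial sums of stationary processes and examples. \emph{Annals of
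Probability} 41, 914--960.

\bibitem[Rhee and Glynn(2015)]{rhee2015}
Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root
convergence for SDE models. \emph{Operations Research} 63, 1026--1043.

\bibitem[Rosenthal(1970)]{rosenthal1970}
Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by
sequences of independent random variables. \emph{Israel Journal of
Mathematics} 8, 273--303.

\bibitem[Wang and Wang(2023)]{wang2023}
Wang, T. and G. Wang (2023). Unbiased multilevel Monte Carlo methods for
intractable distributions: MLMC meets MCMC. \emph{Journal of Machine Learning
Research} 24(249), 1--40. arXiv:2204.04808.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{An auxiliary lemma}\label{subsec:aux}

\begin{lemma}\label{lem:moment}
Suppose $\bE[\|H_1\|^l]<\infty$ and $2<q<2l-2$. Let $k=l\wedge q$ and
$\phi(x)=x^k\wedge x^q$. Then $\bE[\phi(R_n)]=\calO(2^{-qn/2})$.
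\end{lemma}

\begin{proof}
By \eqref{eq:halves}, $R_{n+1}\le(A+B)/2$, where $A=R_{n+1}^\sfO$ and
$B=R_{n+1}^\sfE$ are independent and each is distributed as $R_n$. Whichever
of the two is larger, \eqref{eq:simple} gives
\[
\phi(R_{n+1})\le h^q+\phi(A)\big(\theta+\Indc(B>\delta h)\big)
+\phi(B)\big(\theta+\Indc(A>\delta h)\big).
\]
Choose $h=\delta^{-2}2^{-n/2}$, so that
$\bP(R_n>\delta h)\le\sigma^2\delta^2$ by Chebyshev's inequality. Taking
expectations and using independence, we find that
$v_n:=2^{qn/2}\,\bE[\phi(R_n)]$ satisfies
\[
v_{n+1}\le2^{q/2}\delta^{-2q}+\rho\,v_n,\qquad
\rho:=2^{1+q/2}\big(\theta+\sigma^2\delta^2\big).
\]
As $\delta\to0$, we have $\rho\to2^{1+q/2-k}$. This limit is less than $1$,
because both $l$ and $q$ exceed $1+q/2$. Fix $\delta$ with $\rho<1$. Since
$v_0\le\bE[R_0^k]<\infty$, the sequence $(v_n)$ is bounded.
\end{proof}

\subsection{Bounding $\bE[\Delta_n^2]$}\label{subsec:delta}

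\begin{proof}[Proof of Lemma \ref{lem:delta}]
Assumption \ref{ass:tradeoff} gives $\bE[\Delta_0^2]<\infty$, so let $n\ge1$.
We may suppose $\epsilon\le1$. Put $T_n:=\max\{R_n^\sfO,R_n^\sfE\}\wedge1$. By
\eqref{eq:halves}, \eqref{eq:phi} and Lemma \ref{lem:moment},
\begin{equation}\label{eq:T}
\bE[T_n^q]\le2\,\bE[(R_{n-1}\wedge1)^q]=\calO(2^{-qn/2})
\qquad\text{for each }q\in(2,2l-2).
\end{equation}
Since $l>2+\alpha$, this interval contains both $2+2\alpha$ and $l$.

Let $r(x):=g(x)-g(\mu)-Dg(\mu)\cdot(x-\mu)$. By the mean value theorem and
Assumption \ref{ass:smooth}, $|r(x)|\le c\|x-\mu\|^{1+\alpha}$ when
$\|x-\mu\|<\epsilon$. The affine part of $g$ cancels in $\Delta_n$ by
\eqref{eq:halves}. If $T_n<\epsilon$, then $M_n^\sfO$, $M_n^\sfE$ and their
midpoint $M_n$ all lie within distance $T_n$ of $\mu$. Hence
\begin{equation}\label{eq:local}
|\Delta_n|=\big|r(M_n)-\tfrac12\big(r(M_n^\sfO)+r(M_n^\sfE)\big)\big|
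\le2c\,T_n^{1+\alpha}\qquad\text{on }\{T_n<\epsilon\}.
\end{equation}
On the complementary event we use H\"older's inequality, together with
$\bP(T_n\ge\epsilon)\le\epsilon^{-q}\bE[T_n^q]$. For each $q\in(2,2l-2)$,
Assumption \ref{ass:tradeoff} and \eqref{eq:T} then give
\begin{align}
\bE[\Delta_n^2]
&\le4c^2\,\bE[T_n^{2+2\alpha}]
+\bE[|\Delta_n|^{2s}]^{1/s}\big(\epsilon^{-q}\,\bE[T_n^q]\big)^{(s-1)/s}
\notag\\
&=\calO\big(2^{-(1+\alpha)n}\big)
+\calO\Big(2^{-\left(\frac{\alpha_s}{s}+\frac{(s-1)q}{2s}\right)n}\Big).
\label{eq:final}
\end{align}
The choice $q=l$ proves the lemma.
\end{proof}

\subsection{Proof of Corollary \ref{cor:wider}}\label{subsec:cor}

\begin{proof}
The derivation of \eqref{eq:final} did not use the condition
$2\alpha_s+(s-1)l>2s$. Thus $\bE[\Delta_n^2]=\calO(2^{-(1+\gamma_q)n})$ for
each $q\in(2,2l-2)$, where
$\gamma_q:=\min\{\alpha,\frac{\alpha_s}{s}+\frac{(s-1)q}{2s}-1\}$. As
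$q\uparrow2l-2$, we have $\gamma_q\to\gamma^\star>0$. Choose $q$ with
$\gamma_q>0$ and $p<1-2^{-(1+\gamma_q)}$, and repeat the proof of Theorem
\ref{thm:main} with $\gamma_q$ in place of $\gamma$.
\end{proof}

\end{document}
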